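# Embedding time series in continuous-time autoregressions with a prescribed partial correlation graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine what equidistant observations of a multivariate continuous-time autoregressive (MCAR) process of unknown order reveal about its partial correlation graph. To this end, we first characterise the covariance sequences of sampled MCAR processes in every dimension $k\ge2$. We prove that each of them is reproduced exactly, at all lags, by an MCAR process with any prescribed connected partial correlation graph. This remains true if a rational anti-aliasing filter precedes the sampling, whereas the characterisation fails for $k=1$. As consequences, we find all pairs of graphs that occur before and after sampling, and we show that no test for a missing edge has power above its level. Finally, we fix the process and vary the sampling distance. Edges can then be lost only at isolated distances.

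## 1. Introduction

The partial correlation graph of a multivariate time series joins two components if they remain correlated after the linear effects of all other components have been removed. In discrete time it goes back to Brillinger (1996) and Dahlhaus (2000). Fasen-Hartmann and Schenk (2024) developed it for stationary processes in continuous time and computed it for MCAR processes, where the edges are the non-zero entries of a matrix polynomial.

A continuous-time process is usually recorded on a grid $\Delta\mathbb Z$, and the record has a partial correlation graph of its own. In their Section 5.4, Fasen-Hartmann and Schenk compare the two edge criteria for an Ornstein–Uhlenbeck process and conclude that such observations do not in general identify the continuous-time edges. It could still be that the observations narrow the graph down, for instance by showing that it cannot be a tree. We therefore ask: *given all covariances of the sampled process, which partial correlation graphs remain possible for the underlying MCAR process?*

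Two lines of earlier work are closest to this question. The first concerns *aliasing*. Phillips (1973) showed that different drift matrices can produce the same sampled process, and Hansen and Sargent (1983) showed that in a first-order model positivity of the noise covariance usually leaves only finitely many of them. The second concerns the *embedding* of a scalar ARMA process in a continuous-time ARMA process (Chan and Tong, 1987; He and Wang, 1989; Huzii, 2007; Brockwell and Lindner, 2019). Brockwell and Brockwell (1999) proved that a moving-average zero on the unit circle prevents such an embedding. The effect of sampling on Granger causality has also been studied (Barnett and Seth, 2017; Anderson, Deistler and Dufour, 2019). We know of no earlier embedding theorem in which the partial correlation graph is prescribed, and of no characterisation of the sequences that can be embedded in an MCAR process of unrestricted order.

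Our answer is that *every connected graph remains possible*. In particular, the samples of any Gaussian MCAR process have exactly the law of the samples of one whose graph is a path, and of one whose graph is complete. The theorem also settles the second-order embedding problem for MCAR processes in dimension $k\ge2$: two evident necessary conditions are sufficient. For $k=1$ they are not.

The proof starts from two known facts. Spectral mass can be moved by multiples of the sampling frequency without changing the sampled covariances (cf. Hansen and Sargent, 1983), and a spectral density of low rank can have full rank after sampling (Georgiou and Lindquist, 2018). The difficulty is to match infinitely many covariances exactly while the inverse spectral density is a polynomial with prescribed zero entries. We construct approximate solutions whose poles lie on finitely many vertical arithmetic progressions. Their sampled covariances then stay in one finite-dimensional space, where Brouwer's fixed point theorem removes the error.

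### Structure of the paper

Section 2 collects the facts about MCAR processes and their samples that we need. In Section 3, we state the embedding theorem and examine its scope. Section 4 compares the graphs before and after sampling, and Section 5 concludes. All proofs are in Appendix A.

### Notation

We write $V=\{1,\dots,k\}$, $I_k$ for the identity matrix and $e_a$ for the $a$-th unit vector. The conjugate transpose of $M$ is $M^*$, and $M>0$ means that $M$ is positive definite. For a real scalar or matrix polynomial, $M^\sim(z)=M(-z)^\top$. For a summable sequence $\gamma$, we put $F_\gamma(\omega)=\sum_{n\in\mathbb Z}\gamma(n)e^{-in\omega}$.

## 2. Preliminaries

An MCAR$(p)$ process $Y$ is specified by a real matrix polynomial $P(z)=I_kz^p+A_1z^{p-1}+\dots+A_p$, $p\ge1$, and a centred Lévy process with covariance matrix $\Sigma_L$ (Marquardt and Stelzer, 2007). We always assume that $\Sigma_L>0$ and that the zeros of $\det P$ have negative real parts. With $Q=P^\sim\Sigma_L^{-1}P$, the spectral density is $(2\pi)^{-1}Q(i\lambda)^{-1}$ and the covariance function is

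$$c_Q(t)=\mathbb E[Y(t)Y(0)^\top]=\frac1{2\pi}\int_{-\infty}^\infty e^{i\lambda t}Q(i\lambda)^{-1}\,d\lambda. \tag{2.1}$$

In the *partial correlation graph* $G_{PC}=(V,E_{PC})$, the edge $a-b$ is missing if the residuals of $Y_a$ and $Y_b$, given the other component processes, are uncorrelated at all lags. By Fasen-Hartmann and Schenk (2024), Proposition 5.3,

$$a-b\notin E_{PC}\quad\Longleftrightarrow\quad Q_{ab}\equiv0 .$$

It is convenient to construct $Q$ instead of $P$. Let $\mathcal Q_p$ be the set of real $k\times k$ polynomials $Q=Q^\sim$ of degree $2p$ with invertible leading coefficient and $Q(i\lambda)>0$ for all $\lambda\in\mathbb R$.

**Lemma 2.1.** *The polynomials $Q$ of MCAR$(p)$ processes are exactly the elements of $\mathcal Q_p$. This set is open in the space of real polynomials $Q=Q^\sim$ of degree at most $2p$, and $Q\mapsto c_Q(t)$ is smooth on it for every $t$.*

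For $\Delta>0$, the sampled process $(Y(n\Delta))_{n\in\mathbb Z}$ has covariances $\gamma(n)=c_Q(n\Delta)$, and

$$F_\gamma(\omega)=\frac1\Delta\sum_{j\in\mathbb Z}Q\Big(i\,\frac{\omega+2\pi j}{\Delta}\Big)^{-1}>0. \tag{2.2}$$

Its partial correlation graph $G^{(\Delta)}_{PC}=(V,E^{(\Delta)}_{PC})$ lacks the edge $a-b$ if and only if $[F_\gamma^{-1}]_{ab}\equiv0$ (Dahlhaus, 2000).

**Definition 2.2.** A sequence of real $k\times k$ matrices with $\gamma(-n)=\gamma(n)^\top$ is *admissible* if the following two conditions hold.

(i) There is a real polynomial $\chi(w)=\sum_{l=0}^m\chi_lw^l$ of degree $m\ge1$, with all zeros in $0<|w|<1$, such that

$$\sum_{l=0}^m\chi_l\,\gamma(n+l)=0\qquad\text{for all }n\ge0. \tag{2.3}$$

(ii) $F_\gamma(\omega)>0$ for all $\omega\in\mathbb R$.

**Remark 2.3.** Condition (i) holds if $\gamma(n)=C_1\Phi^nC_2$ for $n\ge0$, where $\Phi$ is invertible with spectral radius below one. Hence, the covariances of every stable VAR process with invertible last coefficient and positive definite noise covariance are admissible. So are those of every sampled causal multivariate CARMA process with positive definite spectral density.

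We call a scalar polynomial $D$ *resonant* for $\chi$ if $\chi(e^{\Delta z})/D(z)$ is entire. Its zeros then lie in the open left half-plane, on finitely many vertical progressions of step $2\pi i/\Delta$. Resonant polynomials can have arbitrarily large degree, but they all lead to the same recursion.

**Lemma 2.4.** *Suppose that $Q\in\mathcal Q_p$ and that $\det Q$ is a constant multiple of $D^\sim D$, where $D$ is real and resonant for $\chi$. Then $\gamma(n)=c_Q(n\Delta)$ satisfies (2.3).*

## 3. Embedding with a prescribed partial correlation graph

In Section 3.1, we state the main result. Section 3.2 then discusses the roles of the order and of the dimension.

### 3.1. The embedding theorem

We say that an MCAR process *embeds* $\gamma$ if $c_Q(n\Delta)=\gamma(n)$ for all $n\in\mathbb Z$.

**Theorem 3.1.** *Suppose that $k\ge2$ and $\Delta>0$. For a sequence $\gamma$ of real $k\times k$ matrices, the following statements are equivalent.*

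(a) *$\gamma$ is admissible.*

(b) *Some MCAR process embeds $\gamma$.*

(c) *For every connected graph $G$ on $V$ and every sufficiently large even $p$, some MCAR$(p)$ process with $G_{PC}=G$ embeds $\gamma$.*

**Remark 3.2.**

(a) If the driving process is a Brownian motion, the sampled process has exactly the law of the centred Gaussian sequence with covariances $\gamma$. For other Lévy processes, the statement concerns second moments only.

(b) No relation between $\gamma$ and $G$ is required. For example, let $k=3$ and let the second sampled component be uncorrelated with the other two, which are strongly correlated with each other. There is still an embedding with graph $1-2-3$. In continuous time, the second component then accounts for all correlation between the first and the third.

In practice, a low-pass filter is often applied before sampling. A filter of finite order does not change the conclusion.

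**Proposition 3.3.** *Let $\psi\ne0$ be a real proper rational function with all poles in the open left half-plane. Suppose that $k\ge2$, $\Delta>0$, $\gamma$ is admissible and $G$ is connected. Then there is an MCAR process with $G_{PC}=G$ such that*

$$\frac1{2\pi}\int_{-\infty}^\infty e^{i\lambda n\Delta}\,|\psi(i\lambda)|^2Q(i\lambda)^{-1}\,d\lambda=\gamma(n)\qquad\text{for all }n\in\mathbb Z.$$

### 3.2. Order and dimension

The threshold for $p$ in Theorem 3.1 depends on $\gamma$ and $G$, and our proof gives no explicit value. For sparse graphs it must grow with $k$, even for the simplest targets. We parametrise the admissible VAR(1) sequences by $(\gamma(0),\gamma(1))$, which ranges over an open set of dimension $k(3k+1)/2$.

**Proposition 3.4.** *Fix $\Delta>0$. For Lebesgue-almost every admissible VAR(1) sequence, each MCAR$(p)$ process that embeds it satisfies*

$$(p+1)k+(2p+1)|E_{PC}|\ge k(3k+1)/2 .$$

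*In particular, $p\ge k/2$ if $G_{PC}$ is a tree.*

The assumption $k\ge2$ cannot be dropped.

**Proposition 3.5.** *Let $k=1$, and fix $\Delta>0$ and a polynomial $\chi$ as in Definition 2.2 with $m\ge2$. Uncountably many admissible sequences satisfy (2.3) and $\gamma(0)=1$. Only countably many of them are embedded by a continuous-time autoregression of any order.*

**Remark 3.6.** Combine two uncorrelated admissible scalar sequences, one of which is not embeddable. The resulting bivariate sequence has an MCAR embedding by Theorem 3.1. Every such embedding contains the edge $1-2$, since a diagonal $Q$ would embed both components separately. Thus, uncorrelated samples can force an edge in continuous time.

## 4. Partial correlation graphs for sampled MCAR processes

We now compare $G_{PC}$ and $G^{(\Delta)}_{PC}$. In Section 4.1, the sampling distance is fixed and the process varies. In Section 4.2, the roles are reversed.

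### 4.1. Fixed sampling distance

**Corollary 4.1.** *Let $Y$ be an MCAR process, $\Delta>0$, and $G$ a graph on $V$ without isolated vertices. Some MCAR process with partial correlation graph $G$ has the same sampled covariances as $Y$ if and only if every edge of the graph $G^{(\Delta)}_{PC}$ of $Y$ has both ends in one connected component of $G$.*

If only the sampled graph is prescribed, isolated vertices cause no difficulty.

**Corollary 4.2.** *Let $G$ and $G'$ be graphs on $V$ and $\Delta>0$. There is an MCAR process with $G_{PC}=G$ and $G^{(\Delta)}_{PC}=G'$ if and only if every edge of $G'$ has both ends in one connected component of $G$.*

**Corollary 4.3.** *Let $k\ge3$ and $a\ne b$. Suppose that a test based on $(Y(n\Delta))_{n\in\mathbb Z}$ rejects with probability at most $\alpha$ for every Gaussian MCAR process with $a-b\notin E_{PC}$. Then it rejects with probability at most $\alpha$ for every Gaussian MCAR process.*

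**Remark 4.4.** Corollary 4.3 has the same form as the hardness theorem of Shah and Peters (2020) for conditional independence. Here, however, the two hypotheses generate identical families of laws, even for an infinite record. As $\Delta$ is arbitrary, the corollary also applies at every stage of a high-frequency scheme. It does not exclude consistency for each fixed process as $\Delta\to0$. It shows that uniform guarantees need a further assumption, such as a restriction on the order or on the spectral mass above the Nyquist frequency.

### 4.2. Varying sampling distance

The processes above are tuned to $\Delta$. As far as the loss of edges is concerned, this is unavoidable.

**Proposition 4.5.** *For every MCAR process there is a graph $G^\circ=(V,E^\circ)$ with the following properties.*

(a) *$E^{(\Delta)}_{PC}\subseteq E^\circ$ for all $\Delta>0$, and in each interval $(0,\Delta_0]$ equality fails for only finitely many $\Delta$.*

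(b) *$E_{PC}\subseteq E^\circ$. Moreover, $a-b\in E^\circ$ whenever $a\ne b$ and $[Q\Sigma_LQ]_{ab}\not\equiv0$.*

(c) *If $A_1,\dots,A_p,\Sigma_L$ have algebraic entries and $\det P$ has simple zeros, then $E^{(\Delta)}_{PC}=E^\circ$ for every algebraic $\Delta>0$.*

**Example 4.6.** In Example 5.9 of Fasen-Hartmann and Schenk (2024), $\Sigma_L=I_4$ and the only missing edge is $1-2$. There,

$$[Q\Sigma_LQ]_{12}=Q_{13}Q_{32}+Q_{14}Q_{42}=5(2z-1)-15\not\equiv0.$$

Hence, the sampled graph is complete for all sufficiently small $\Delta$.

## 5. Conclusion

In dimension at least two, the sampled covariance sequences of MCAR processes are exactly the admissible ones, and every connected partial correlation graph produces all of them. Equidistant observations therefore cannot distinguish between connected graphs unless the model is restricted further. We have not determined the smallest order that Theorem 3.1 requires. It also remains open whether one process can match given covariances on several grids with incommensurable distances, since our finite-dimensional reduction uses a single grid.

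## Appendix A: Proofs

### A.1. Proofs of Section 2

*Proof of Lemma 2.1.* Clearly, $P^\sim\Sigma_L^{-1}P\in\mathcal Q_p$. Conversely, by spectral factorisation (Youla, 1961), a real matrix polynomial $Q=Q^\sim$ that is positive definite on the imaginary axis equals $M^\sim M$, where $M$ is a real square polynomial and all zeros of $\det M$ have negative real parts. For $Q\in\mathcal Q_p$, taking the trace of $Q(i\lambda)=M(i\lambda)^*M(i\lambda)$ shows that $M$ has degree $p$. Its leading coefficient $M_0$ is invertible, because $(-1)^pM_0^\top M_0$ is that of $Q$. Take $P=M_0^{-1}M$ and $\Sigma_L^{-1}=M_0^\top M_0$.

A polynomial $Q=Q^\sim$ of degree at most $2p$ belongs to $\mathcal Q_p$ if and only if $Q(i\lambda)\ge\varepsilon(1+\lambda^2)^pI_k$ for some $\varepsilon>0$ and all $\lambda$. This gives openness and permits differentiation under the integral in (2.1). ∎

*Proof of Lemma 2.4.* The left side of (2.3) is the integral of $(2\pi i)^{-1}e^{n\Delta z}\chi(e^{\Delta z})Q(z)^{-1}$ along the imaginary axis. By Cramer's rule and resonance, the integrand is holomorphic in the closed left half-plane. For $n\ge0$ it is $O(|z|^{-2})$ there. The integral thus vanishes by Cauchy's theorem. ∎

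### A.2. Proofs of Section 3

Replacing $Q(z)$ by $\Delta Q(z/\Delta)$ replaces $c_Q(t)$ by $c_Q(\Delta t)$ and preserves the graph. We therefore take $\Delta=1$ in this subsection. The proof of Theorem 3.1 needs three auxiliary lemmas.

Let $\mathcal C_\chi$ be the finite-dimensional space of real matrix sequences with $\beta(-n)=\beta(n)^\top$ that satisfy (2.3). The seminorm $\|\beta\|=\max_{0\le n<m}\|\beta(n)\|$ is a norm on $\mathcal C_\chi$. Let $\mathcal S_\chi$ be the real vector space of complex scalar sequences with $\sigma(-n)=\overline{\sigma(n)}$ that satisfy (2.3).

**Lemma A.1.** *Let $\gamma$ be admissible. After replacing $\chi$ by a multiple of the same kind, there are a closed ball $B\subset\mathcal C_\chi$ with centre $\gamma$ and radius $r>0$, vectors $u_1,\dots,u_J\in\mathbb C^k$ without zero entries and with $u_{j1}=1$, and affine maps $\beta\mapsto\sigma_j^\beta\in\mathcal S_\chi$ such that, for $\beta\in B$,*

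$$\beta(n)=\sum_{j=1}^J\sigma_j^\beta(n)\,u_ju_j^*\quad(n\in\mathbb Z),\qquad F_{\sigma_j^\beta}(\omega)>0\quad(\omega\in\mathbb R).$$

*Proof.* The matrices $uu^*$, where $u$ has first entry one and no zero entry, generate a convex cone that is dense in the positive semidefinite cone. This cone therefore contains every positive definite matrix. Each $F_\gamma(\omega)$ is interior to a simplex with positive definite vertices. By compactness, there are $u_1,\dots,u_J$ such that every $F_\gamma(\omega)$ is interior to the cone generated by the $u_ju_j^*$.

The map $Tx=\sum_jx_ju_ju_j^*$ from $\mathbb R^J$ to the Hermitian matrices is then onto. Let $T^-$ be a linear right inverse. Each $F_\gamma(\omega)$ has a preimage with strictly positive coordinates, because $F_\gamma(\omega)-\varepsilon\sum_ju_ju_j^*$ remains in the cone for small $\varepsilon>0$. A partition of unity gives a continuous $2\pi$-periodic function $y$ with values in $\ker T$ such that all coordinates of $T^-F_\gamma+y$ are positive.

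Every continuous real periodic function is a uniform limit of real linear combinations of Poisson kernels, namely of Riemann sums for its Poisson integrals. These kernels are the functions $F_\sigma$ with $\sigma(n)=w^n$ for $n\ge0$ and $0<|w|<1$. Approximate the coordinates of $y$ in a basis of $\ker T$ in this way, closely enough to keep the positivity. Multiply $\chi$ by the real quadratics with zeros $w,\bar w$ for the finitely many $w$ that occur.

Now define $F_{\sigma_j^\beta}$ as the $j$-th coordinate of $T^-F_\beta+y$. A coordinate of $T^-F_\beta$ has the form $\operatorname{tr}(HF_\beta)$ with $H$ Hermitian, so $\sigma_j^\beta\in\mathcal S_\chi$. Applying $T$ gives the decomposition, and positivity persists for $\beta$ near $\gamma$. ∎

From now on, $\chi$, $B$, $r$ and the $u_j$ are fixed, and resonance refers to this $\chi$. We call a family of matrix sequences $(S^\beta)_{\beta\in B}$ *accurate* if

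$$\sup_{\beta\in B}\|S^\beta-\beta\|<r .$$

If $\varphi$ is the Laplace transform of $x\in L^2([0,\infty),\mathbb R^k)$, we put

$$\Gamma_\varphi(n)=\frac1{2\pi}\int_{-\infty}^\infty e^{i\lambda n}\varphi(i\lambda)\varphi(i\lambda)^*d\lambda=\int_0^\infty x(t+n)x(t)^\top dt,\qquad n\ge0.$$

For a family $\varphi^\beta$ that is bounded in $L^2(i\mathbb R)$, accuracy of $\Gamma_{\varphi^\beta}$ is preserved by changes that are sufficiently small in $L^2$, uniformly in $\beta$.

Choose a spanning tree of $G$, a leaf of this tree, and the neighbour of that leaf as the root. Number the vertices so that the root is $1$, the chosen leaf is $2$, and the parent $a^-$ of each $a\ge2$ satisfies $a^-<a$. We assume that this numbering was fixed before Lemma A.1 was applied.

**Lemma A.2.** *There are a real resonant polynomial $q$ of even degree greater than $2Jk$, real polynomials $\rho_2,\dots,\rho_k$ of degree $2J$, and real polynomials $\nu_1^\beta$ of degree exactly $d=\deg q-2Jk$, continuous in $\beta\in B$, such that $\Gamma_{\varphi^\beta}$ is accurate for*

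$$\varphi^\beta_1=\nu_1^\beta/q,\qquad \varphi^\beta_a=\rho_a\varphi^\beta_{a^-}\quad(a\ge2).$$

*Proof.* *Step 1: Scalar kernels.* Let $\sigma=\sigma_j^\beta$ and $w=e^{i\omega}$. By (2.3), the series $\chi(w)F_\sigma(\omega)$ contains only positive powers of $w$. The positive function $|\chi(w)|^2F_\sigma(\omega)$ is therefore a trigonometric polynomial of degree at most $m-1$. By the Fejér–Riesz theorem, it equals $|\theta(w)|^2$ for a polynomial $\theta$ of degree at most $m-1$. We take the factor without zeros in the closed unit disc and with $\theta(0)>0$, which depends continuously on $\beta$. Write

$$\frac{w\theta(w)}{\chi(w)}=\sum_{n\ge0}\tau(n)w^{-n},\qquad |w|\ge1 .$$

Multiplication by $\chi(w)$ shows that $\tau$ satisfies (2.3). Taking squared moduli on the unit circle gives

$$\sigma(n)=\sum_{l\ge0}\tau(n+l)\overline{\tau(l)}=\int_0^\infty\tau(\lfloor t+n\rfloor)\overline{\tau(\lfloor t\rfloor)}\,dt,\qquad n\ge0. \tag{A.1}$$

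*Step 2: Exponential polynomials.* Let $\mathcal E$ be the complex span of the functions $t^le^{\zeta t}$, where $\zeta$ is a zero of $\chi(e^z)$ of multiplicity greater than $l$. This space is closed under conjugation, differentiation and multiplication by $e^{\pm2\pi it}$. The Laplace transforms of its elements have resonant denominators.

Since $\chi(0)\ne0$, the scalar solutions of (2.3) have a basis of sequences $n^le^{\zeta n}$ with such $\zeta$ and $l$. Writing $\lfloor t\rfloor=t-\{t\}$, we see that $\lfloor t\rfloor^le^{\zeta\lfloor t\rfloor}$ is a sum of terms $t^{l'}e^{\zeta t}v(t)$, where $l'\le l$ and $v$ is bounded and $1$-periodic.

Put $R=2Jk$. The $1$-periodic trigonometric polynomials that vanish to order at least $R$ at zero are dense in $L^2[0,1]$. Indeed, one may multiply any trigonometric polynomial by $(1-\cos^{2s}\pi t)^R$ and let $s\to\infty$. As $\operatorname{Re}\zeta<0$, approximating $v$ in $L^2[0,1]$ approximates $t^{l'}e^{\zeta t}v(t)$ in $L^2[0,\infty)$.

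Do this for each basis sequence and extend linearly. We obtain functions $h_j^\beta$ in a fixed finite-dimensional subspace of $\mathcal E$, continuous in $\beta$ and vanishing to order at least $R$ at zero. By (A.1) and Lemma A.1, they can be chosen so that the family

$$n\mapsto\operatorname{Re}\sum_{j=1}^Ju_ju_j^*\int_0^\infty h_j^\beta(t+n)\overline{h_j^\beta(t)}\,dt \tag{A.2}$$

is accurate.

*Step 3: Separate frequency bands.* For $a\ge2$, choose a real polynomial $\tilde\rho_a$ of degree $2J$ with

$$\tilde\rho_a(2\pi ij)=u_{ja}/u_{ja^-},\qquad j=1,\dots,J.$$

To obtain it, prescribe the conjugate values at $-2\pi ij$, interpolate, and add the monic polynomial that vanishes at these $2J$ nodes. For $N\in\mathbb N$ and $\partial=d/dt$, define

$$x_1(t)=\sqrt2\operatorname{Re}\sum_{j=1}^Je^{2\pi ijNt}h_j^\beta(t),\qquad x_a=\tilde\rho_a(\partial/N)\,x_{a^-}. \tag{A.3}$$

We have $(\partial/N)(e^{2\pi ijNt}h)=e^{2\pi ijNt}(2\pi ij+\partial/N)h$, and the ratios $u_{ja}/u_{ja^-}$ telescope along the tree. Hence,

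$$x(t)=\sqrt2\operatorname{Re}\sum_{j=1}^Je^{2\pi ijNt}h_j^\beta(t)\,u_j+O(1/N)$$

in $L^2$, uniformly in $\beta$. Insert this in $\int_0^\infty x(t+n)x(t)^\top dt$ and use $e^{2\pi ijNn}=1$. The non-oscillating terms give (A.2). The others tend to zero by the Riemann–Lebesgue lemma. The convergence is uniform, because the $h_j^\beta$ lie in a bounded subset of a finite-dimensional space. We fix $N$ so large that the resulting family is accurate and no exponent occurring in $x_1$ is real.

The Laplace transforms of the functions $x_1$ have a common real resonant denominator $q$ without real zeros. Its degree is even, and after adding further pairs of conjugate zeros we may assume that it exceeds $2Jk$. Since $x_1$ vanishes to order at least $R$ at zero, the numerators have degree less than $d=\deg q-R$. Fewer than $R$ derivatives are taken in (A.3), so no boundary terms arise. Thus $\varphi_a=\rho_a\varphi_{a^-}$ with $\rho_a(z)=\tilde\rho_a(z/N)$.

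Finally, add $\varepsilon z^d$ to the numerator of $\varphi_1$. This changes each $\varphi_a$ by $\varepsilon$ times a fixed element of $L^2(i\mathbb R)$, so accuracy is kept for small $\varepsilon>0$. ∎

The next lemma allows us to raise the degrees of denominators at little cost. For a non-real zero $\zeta$ of $\chi(e^z)$, put $\ell_\zeta(z)=(1-z/\zeta)(1-z/\bar\zeta)$.

**Lemma A.3.** *Let $C>0$. As $\operatorname{Im}\zeta\to\infty$, we have $\varphi/\ell_\zeta\to\varphi$ in $L^2(i\mathbb R)$, uniformly over all $\varphi$ with $|\varphi(i\lambda)|\le C(1+\lambda^2)^{-1}$.*

*Proof.* Write $\zeta=-\kappa+is$, where $\kappa$ takes only finitely many positive values. Then

$$\frac1{|\ell_\zeta(i\lambda)|}=\frac{|\zeta|^2}{|i\lambda-\zeta|\,|i\lambda-\bar\zeta|}.$$

On $|\lambda|\le s/2$ this is uniformly bounded, and $\ell_\zeta\to1$ pointwise, so dominated convergence applies. For every $\lambda$, one factor in the denominator is at least $|\zeta|$ and the other is at least $\kappa$. The range $|\lambda|>s/2$ therefore contributes $O(s^2\int_{s/2}^\infty\lambda^{-4}d\lambda)=O(1/s)$ to the squared distance. ∎

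*Proof of Theorem 3.1.* Obviously, (c) implies (b). If (b) holds, put $\chi(w)=\prod(w-e^\zeta)$, where $\zeta$ runs through the zeros of $\det P$ with multiplicity. Then (a) follows from Lemma 2.4 and (2.2).

We prove that (a) implies (c) in four steps, starting from the family of Lemma A.2. We often omit the superscript $\beta$. All approximations are uniform on the compact ball $B$.

*Step 1: Adjusting the degrees.* Put $\nu_2=\rho_2\nu_1+\varepsilon$ and redefine $\varphi_2=\nu_2/q$, with $\varepsilon>0$ small enough to keep accuracy. No other component changes, since $2$ is a leaf. For every $\beta$, the polynomials $\nu_1$ and $\nu_2$ are coprime, of even degrees $d$ and $d'=d+2J$.

The tree has depth at most $k-1$. Hence, all components of $\varphi$ are $O(|z|^{-2J})$ and satisfy a common bound as in Lemma A.3. Let $p$ be any even number with $p>d'$ and $p+d'\ge\deg q$. We choose, independently of $\beta$,

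- $q_1$ as $q$ times a product of factors $\ell_\zeta$, with $\deg q_1=p+d'$,
- $q_2$ as a product of factors $\ell_\zeta$, with $\deg q_2=p-d'$,
- $q_a$, for $a\ge3$, as a product of factors $\ell_\zeta$, with $\deg q_a=p$,

and we redefine

$$\varphi_1=\frac{\nu_1}{q_1},\qquad\varphi_2=\frac{\nu_2}{q_1},\qquad\varphi_a=\frac{\rho_a}{q_a}\,\varphi_{a^-}\quad(a\ge3). \tag{A.4}$$

The factors are chosen one at a time, each with new zeros. A factor of $q_1$ divides all components of $\varphi$ by $\ell_\zeta$. A factor of $q_a$, $a\ge3$, does so for $a$ and its descendants. By Lemma A.3, accuracy is kept if $\operatorname{Im}\zeta$ is large enough at each choice, and afterwards the bound in that lemma holds with a new constant. The polynomials $q_1,\dots,q_k$ are pairwise coprime, and

$$D=q_1q_2\cdots q_k$$

is resonant of degree $kp$.

*Step 2: An MCAR process on the spanning tree.* As $\nu_1$ and $\nu_2$ are coprime, each real polynomial of degree at most $p+d'$ has a unique representation $\mu_1\nu_1+\mu_2\nu_2$ with $\deg\mu_1<d'$ and $\deg\mu_2\le p$. The pair $(\mu_1,\mu_2)$ depends linearly on the polynomial and continuously on $\beta$. Take the representation of $q_1$, and let $M$ be the matrix with rows

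$$\mu_1e_1^\top+\mu_2e_2^\top,\qquad q_2\,(\nu_1e_2^\top-\nu_2e_1^\top),\qquad q_ae_a^\top-\rho_ae_{a^-}^\top\quad(a=3,\dots,k). \tag{A.5}$$

This matrix is block lower triangular, and (A.4) gives

$$\det M=D,\qquad M\varphi=e_1 .$$

All entries have degree at most $p$ and $\deg D=kp$, so the coefficient of $z^p$ in $M$ is invertible. For $\delta>0$, let $\Lambda=\operatorname{diag}(1,\delta^{-1},\dots,\delta^{-1})$ and $Q_0=M^\sim\Lambda M$. Then $Q_0\in\mathcal Q_p$, and on the imaginary axis

$$Q_0^{-1}=\varphi\varphi^*+\delta\sum_{a=2}^k(M^{-1}e_a)(M^{-1}e_a)^* .$$

The sum is bounded in $L^1$, uniformly in $\beta$. Therefore, $(c_{Q_0}(n))_n$ is accurate for small $\delta$.

Each row of $M$ is supported on an edge of the tree, so $[Q_0]_{ab}\equiv0$ for all other pairs $a\ne b$. On the edges of the tree,

$$[Q_0]_{12}=\mu_1^\sim\mu_2-\delta^{-1}q_2^\sim q_2\,\nu_2^\sim\nu_1,\qquad [Q_0]_{aa^-}=-\delta^{-1}q_a^\sim\rho_a\quad(a\ge3).$$

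For small $\delta$, none of these vanishes identically for any $\beta\in B$. We fix a $\delta$ that meets both requirements.

*Step 3: Adding the remaining edges without changing the determinant.* Let $v$ be a real polynomial of degree at most $kp$. It has a unique partial fraction decomposition

$$\frac vD=\sum_{a=1}^k\frac{v_a}{q_a},\qquad\deg v_1\le\deg q_1,\quad\deg v_a<\deg q_a\quad(a\ge2).$$

Let $M_v$ be the matrix (A.5) formed with $q_a+v_a$ in place of $q_a$, so that $(\mu_1,\mu_2)$ now represents $q_1+v_1$. Its rows are still supported on edges of the tree, its degree is at most $p$, and

$$\det M_v=\prod_{a=1}^k(q_a+v_a)=D+v+O(\|v\|^2).$$

Let $W$ be the adjacency matrix of the edges of $G$ outside the tree. For $\eta\in\mathbb R$, put

$$Q(\beta,v,\eta)=M_v^\sim\Lambda M_v+\eta W,\qquad \Psi(\beta,v,\eta)=\delta^{k-1}\det Q(\beta,v,\eta)-D^\sim D .$$

The map $\Psi$ takes values in the even real polynomials of degree at most $2kp$. It is polynomial in $(v,\eta)$, with coefficients continuous in $\beta$, and $\Psi(\beta,0,0)=0$. Its derivative with respect to $v$ at $(\beta,0,0)$ is

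$$\mathcal Lv=D^\sim v+Dv^\sim .$$

If $\mathcal Lv=0$, then $D$ divides $v$, because $D$ and $D^\sim$ are coprime. Thus $v$ is a constant multiple of $D$, and $\mathcal Lv=0$ forces the constant to be zero. Both spaces have dimension $kp+1$, so $\mathcal L$ is invertible.

For small $\eta$, the map $v\mapsto v-\mathcal L^{-1}\Psi(\beta,v,\eta)$ is therefore a contraction of a small ball around zero, uniformly in $\beta$. Its fixed point $v(\beta,\eta)$ is continuous in $\beta$ and tends to zero uniformly as $\eta\to0$. Put $Q^\beta=Q(\beta,v(\beta,\eta),\eta)$.

By Lemma 2.1 and compactness, we can fix $\eta>0$ so small that $Q^\beta\in\mathcal Q_p$, its entries on the tree edges are non-zero, and $S^\beta=(c_{Q^\beta}(n))_{n\in\mathbb Z}$ is accurate. The other off-diagonal entries of $Q^\beta$ equal $\eta W_{ab}$. Hence, $Q^\beta$ has graph exactly $G$ for every $\beta\in B$.

*Step 4: Exact matching.* We have $\det Q^\beta=\delta^{1-k}D^\sim D$, so $S^\beta\in\mathcal C_\chi$ by Lemma 2.4. By accuracy, the continuous map

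$$\beta\mapsto\gamma+\beta-S^\beta$$

sends $B$ into itself. Brouwer's theorem gives a fixed point $\beta$, for which $S^\beta=\gamma$. By Lemma 2.1, $Q^\beta$ belongs to an MCAR$(p)$ process, and this process has the properties in (c). ∎

*Proof of Proposition 3.3.* Write $\psi=\psi_1/\psi_0$ with coprime real polynomials. Enlarge $\chi$ at the outset so that $\psi_0$ is resonant. In Lemma A.2, take $R=2Jk+\deg\psi_0$, and replace $x_1$ in (A.3) by $\psi_1(\partial)x_0$, where

$$x_0(t)=\sqrt2\operatorname{Re}\sum_{j=1}^J\frac{e^{2\pi ijNt}h_j^\beta(t)}{\psi_1(2\pi ijN)}.$$

On any fixed finite-dimensional space of exponential polynomials that is closed under differentiation, the operator $\psi_1(2\pi ijN+\partial)/\psi_1(2\pi ijN)$ is the identity up to $O(1/N)$. The expansion of $x$ in Step 3 of that lemma is thus unchanged.

Let $\varphi_1$ be $\psi_0$ times the Laplace transform of $x_0$, and let $\varphi_a=\rho_a\varphi_{a^-}$. The numerator of $\varphi_1$ again has degree less than $d=\deg q-2Jk$, and $\psi\varphi$ is the Laplace transform of $x$. Hence, Lemma A.2 holds with $\Gamma_{\psi\varphi}$ in place of $\Gamma_\varphi$.

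Since $\psi$ is bounded on the imaginary axis, all later approximations remain valid with the weight $|\psi(i\lambda)|^2$. The zeros of $D$ can be taken arbitrarily far from the real axis, so that $D$ is coprime to $\psi_0$ and $\psi_0D$ is resonant. The proof of Lemma 2.4 then applies to $\psi(z)\psi(-z)Q^\beta(z)^{-1}$, and Step 4 gives the assertion. ∎

*Proof of Proposition 3.4.* The diagonal entries of $Q$ are even polynomials, and $Q_{ba}=Q_{ab}^\sim$. The elements of $\mathcal Q_p$ supported on a graph $(V,E)$ thus form an open subset of a linear space of dimension $(p+1)k+(2p+1)|E|$. If this number is less than $k(3k+1)/2$, the smooth map $Q\mapsto(c_Q(0),c_Q(1))$ has a null image. There are only countably many pairs $(p,E)$, which proves the first claim. For $|E|=k-1$, the inequality gives $2p\ge(3k^2-3k+2)/(3k-2)>k-1$. ∎

*Proof of Proposition 3.5.* For $k=1$, the space $\mathcal C_\chi$ has dimension $m$. Its admissible elements form an open cone, which contains the sequence with $F_\gamma(\omega)=|\chi(e^{i\omega})|^{-2}$. As $m\ge2$, this proves the first claim.

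Suppose now that $c_Q(n)$ satisfies (2.3). For $n\ge0$, it is the sum of the residues of $e^{nz}/Q(z)$ at the zeros of $P$. Group these zeros by the value $w=e^\zeta$. A group contributes $w^n$ times a polynomial in $n$, whose constant term is the sum of the residues of $1/Q$ over the group. By linear independence of the sequences $n^lw^n$, this sum vanishes if $\chi(w)\ne0$.

The zeros of $P$ therefore consist of a multiset $Z_0$ of zeros of $\chi(e^z)$ and of groups $\zeta_j+Z_j$, $j=1,\dots,s$, with vanishing residue sums. Here each $Z_j$, $j\ge1$, is a finite multiset in $2\pi i\mathbb Z$, and $Z_0$ is non-empty because $c_Q(0)>0$. There are countably many choices of $(Z_0,\dots,Z_s)$, and the zeros determine $Q$ once $c_Q(0)=1$. It suffices to show that each choice allows only finitely many $\zeta=(\zeta_1,\dots,\zeta_s)$.

For $\zeta\in\mathbb C^s$, let $Q_\zeta$ be the monic even polynomial of degree $2p$ with zeros $\pm Z_0$ and $\pm(\zeta_j+Z_j)$. Let $X$ be the set of $\zeta$ for which these $2s+2$ multisets are pairwise disjoint and the residues of $1/Q_\zeta$ sum to zero over each $\zeta_j+Z_j$. By evenness, they then also sum to zero over each $-(\zeta_j+Z_j)$. The set $X$ is defined by polynomial equations and inequations over $\mathbb C$, so it is either finite or unbounded.

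Assume that it is unbounded. Take a sequence in $X$ along which $L=\max_j|\zeta_j|\to\infty$ and $\zeta/L$ converges. Then $L^{-2p}Q_\zeta(Lz)$ converges to a monic polynomial $Q_\infty$ of degree $2p$. It vanishes at the origin and at a point of modulus one, so it has $l\ge2$ distinct zeros.

A small circle around a non-zero zero of $Q_\infty$ eventually encloses exactly a union of whole groups $\pm(\zeta_j+Z_j)/L$. Passing to the limit in the contour integral shows that the residue of $1/Q_\infty$ there is zero. The residues sum to zero, so the one at the origin vanishes as well. Hence, $1/Q_\infty$ has a rational primitive that vanishes at infinity. This primitive has $2p-l$ poles, counted with multiplicity, and a zero of order $2p-1$ at infinity. Therefore $l\le1$, a contradiction. ∎

### A.3. Proofs of Section 4

*Proof of Corollaries 4.1 and 4.2.* If $G_{PC}=G$, then $Q$ is block diagonal with respect to the connected components of $G$. By (2.2), so are $F_\gamma$ and $F_\gamma^{-1}$. This proves necessity in both statements.

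Under the condition of Corollary 4.1, the sampled covariance sequence of $Y$ is block diagonal with respect to the components of $G$. Each block is admissible and has dimension at least two. Apply Theorem 3.1 to all blocks with a common large even order $p$, and take the direct sum.

For Corollary 4.2, let $W'$ be the adjacency matrix of $G'$ and put

$$\gamma(n)=2^{-|n|}(kI_k+W')^{-1}.$$

The matrix $kI_k+W'$ is positive definite by diagonal dominance, so $\gamma$ is admissible. It is block diagonal with respect to the components of $G$, and $F_\gamma^{-1}$ has graph $G'$. Embed the blocks of dimension at least two as before. At an isolated vertex of $G$, which is also isolated in $G'$, use any scalar autoregression of order $p$. ∎

*Proof of Corollary 4.3.* For $k\ge3$, the complete graph without the edge $a-b$ is connected. By Theorem 3.1, the samples of any Gaussian MCAR process have the same law as those of a Gaussian MCAR process with this graph. ∎

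*Proof of Proposition 4.5.* (a) Let $E^\circ$ be the union of the sets $E^{(\Delta)}_{PC}$. By (2.2),

$$\Theta(\lambda,\Delta):=\Delta\sum_{n\in\mathbb Z}c_Q(n\Delta)e^{-in\lambda\Delta}=Q(i\lambda)^{-1}+\sum_{j\ne0}Q\Big(i\lambda+\frac{2\pi ij}{\Delta}\Big)^{-1}.$$

Fix $\lambda$. On $t\ge0$, the function $c_Q$ is an exponential polynomial with exponents in the open left half-plane. The first series is therefore real analytic in $\Delta>0$. The second extends analytically to $\Delta=0$, because $Q^{-1}$ is holomorphic at infinity with a zero of order $2p\ge2$. Thus $\Theta(\lambda,\cdot)^{-1}$ is real analytic on $[0,\infty)$.

If $a-b\in E^\circ$, its $(a,b)$ entry is not identically zero for some $\lambda$. It then has only finitely many zeros in $[0,\Delta_0]$, which proves (a).

(b) As $|\omega|\to\infty$, we have $Q(i\omega)^{-1}=\omega^{-2p}\Sigma_L+O(|\omega|^{-2p-1})$. With $C_p=\sum_{j\ne0}(2\pi j)^{-2p}>0$, this gives

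$$\Theta(\lambda,\Delta)^{-1}=Q(i\lambda)-C_p\Delta^{2p}\,Q(i\lambda)\Sigma_LQ(i\lambda)+O(\Delta^{2p+1})$$

as $\Delta\to0$. If $a-b\notin E^\circ$, the $(a,b)$ entries of both displayed coefficients vanish for every $\lambda$.

(c) Here $c_Q(t)=\sum_lR_le^{\zeta_lt}$ for $t\ge0$, where the zeros $\zeta_l$ of $\det P$ and the entries of the residues $R_l$ of $Q^{-1}$ are algebraic. With $w=e^{i\omega}$,

$$F_\gamma(\omega)=\sum_l\Big(\frac{R_l}{1-e^{\zeta_l\Delta}w^{-1}}+\frac{R_l^\top e^{\zeta_l\Delta}w}{1-e^{\zeta_l\Delta}w}\Big).$$

After multiplying $F_\gamma$ by the product of these denominators, each cofactor is a Laurent polynomial in $w$. Its coefficients are finite sums $\sum_jb_je^{\xi_j\Delta}$, with algebraic $b_j$ and distinct algebraic $\xi_j$ that do not depend on $\Delta$. By the Lindemann–Weierstrass theorem (Baker, 1975, Chapter 1), exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers. A cofactor that vanishes identically in $w$ at one algebraic $\Delta>0$ therefore does so at every $\Delta$. ∎
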